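# Distribution-free shrinkage estimation for concave loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the location of a spherically symmetric distribution in dimension $p\ge3$ when a residual vector of dimension $n\ge2$ is observed. Consider an estimator of pseudo-Bayes form that satisfies mild regularity conditions and the usual differential inequality for improvement under squared error. We prove that it is at least as good as least squares for every spherically symmetric distribution and every non-decreasing concave function of squared error, simultaneously. In particular, the James–Stein and Baranchik estimators keep their full range of shrinkage. No other non-decreasing function of squared error has this property for the whole class of estimators, and the result is false for $n=1$. The proof rests on a new weighted isoperimetric inequality.

*AMS subject classifications:* Primary 62C20, 62J07; secondary 49Q20, 60E15.

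*Keywords and phrases:* concave loss, isoperimetric inequality, residual vector, robustness, spherical symmetry, Stein estimation.

## 1. Introduction

The subject of this paper is shrinkage estimation when neither the error distribution nor the loss function is known precisely. The main contribution is to show that the standard shrinkage estimators of the linear model need no adjustment for either, as long as the distribution is spherically symmetric, the loss is concave in squared error, and there are at least two residual degrees of freedom.

We use the canonical form of the linear model,

$$(X,U)=(\theta,0)+R\,\Xi,\qquad X\in\mathbb R^p,\quad U\in\mathbb R^n, \tag{1.1}$$

where $\Xi$ is uniform on the unit sphere of $\mathbb R^{p+n}$ and $R>0$ is independent of $\Xi$. The distribution of $R$ is arbitrary. Unless stated otherwise, $p\ge3$ and $n\ge2$. The loss is

$$L(\theta,d)=l(\|d-\theta\|^2), \tag{1.2}$$

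with $l:[0,\infty)\to[0,\infty)$ non-decreasing, and $\mathcal R(\theta,\delta)$ denotes the risk. With $S=\|U\|^2$, we consider estimators $\delta=X+g(X,S)$.

The results of James and Stein (1961), Baranchik (1970), Efron and Morris (1976) and Stein (1981) have been extended in two directions. The first keeps squared error loss and frees the distribution. Cellier, Fourdrinier and Robert (1989), Cellier and Fourdrinier (1995) and Kubokawa and Srivastava (2001) showed that the normal theory conditions for improvement remain valid under spherical symmetry. These conditions take the form $\mathcal Dg\le0$, where

$$\mathcal Dg(x,s)=2\,\mathrm{div}_x\,g+\frac{n-2}{s}\|g\|^2+2\,\partial_s\|g\|^2. \tag{1.3}$$

For the James–Stein estimator $(1-aS/\|X\|^2)X$ this means

$$0\le a\le a^*:=\frac{2(p-2)}{n+2}.$$

The second direction allows concave $l$. It was developed by Brandwein and Strawderman (1980, 1991), Brandwein, Ralescu and Strawderman (1993), and Kubokawa, Marchand and Strawderman (2015). The 1991 paper includes the case of a residual vector. Marchand and Strawderman (2020) and Hobbad, Marchand and Ouassou (2021) treat balanced versions. The main tool of this work is the tangent line inequality for $l$, which gives a quadratic problem under a distribution tilted by $l'$. The resulting shrinkage constants depend on both the distribution and the loss.

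Hwang (1985) studied improvement for all non-decreasing $l$ at once, and obtained it for multivariate $t$ distributions. Brown and Hwang (1989) showed that it is impossible for $N_p(\theta,I_p)$. We know of no published result that gives improvement for all spherically symmetric distributions and all concave losses together.

We obtain such a result under the following assumptions.

**Assumption 1** (pseudo-Bayes form): There are a closed Lebesgue null set $N\subset\mathbb R^p$, possibly empty, and a continuous function $M:\mathbb R^p\times(0,\infty)\to(-\infty,\infty]$ that is infinite exactly when $x\in N$. For $x\notin N$, the function $M$ is $C^1$ with $\partial_sM<0$, and

$$g=-\frac{\nabla_xM}{2\,\partial_sM} \tag{1.4}$$

is locally Lipschitz.

**Assumption 2:** $\mathcal Dg\le0$ almost everywhere, and $s^{(n-2)/2}\int_K\|g(x,s)\|^2dx\to0$ as $s\to0$ for every compact $K$.

Formula (1.4) is the form of the generalized Bayes estimators under scaled quadratic loss in the normal model with unknown variance, with $M$ the marginal density of $(X,U)$. It also covers estimators of James–Stein and Baranchik type. The limit in Assumption 2 is the usual boundary condition for integration by parts in $s$.

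Our results are as follows.

* Under Assumptions 1 and 2, $\mathcal R(\theta,\delta)\le\mathcal R(\theta,X)$ for all $\theta$, all distributions (1.1) and all concave $l$ (Theorem 3.1).
* A non-decreasing $l$ for which this conclusion holds must be concave (Theorem 4.1).
* For each continuous, non-constant concave $l$ and each distribution with $E[R^2l(R^2)]<\infty$, the exact James–Stein range is $[0,a^*]$ (Theorem 4.2).

We begin with a reduction. Let $B_r$ be the open ball of radius $r$ about $0$ in $\mathbb R^p$, and put

$$k=\frac{n-2}{2},\qquad v(z)=1-\|z\|^2,\qquad V(A)=\int_Av^k\,dz .$$

Let $Z$ have density proportional to $v^k$ on $B_1$, and let

$$T(z)=z+g(z,v(z)).$$

Then $Z$ and $T(Z)$ are distributed as the errors of $X$ and $\delta$ when $\theta=0$ and $R=1$.

**Lemma 1.1.** *Suppose that*

$$E\min(\|T(Z)\|^2,b)\le E\min(\|Z\|^2,b),\qquad 0<b\le\infty, \tag{1.5}$$

*for every $g$ satisfying Assumptions 1 and 2.*

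*a. Then every such $g$ gives $\mathcal R(\theta,\delta)\le\mathcal R(\theta,X)$ for all $\theta$, all distributions (1.1) and all concave $l$.*

*b. Suppose also that (1.5) is strict whenever $\mathcal Dg<0$ a.e. Then for such $g$ the risk inequality is strict, provided $l$ is not constant on $(0,\infty)$ and $X$ has finite risk.*

*Proof.* Condition on $R$. The map $g\mapsto R^{-1}g(\theta+Rz,R^2s)$ preserves both assumptions and the sign of $\mathcal Dg$. It reduces the conditional problem to $\theta=0$ and $R=1$, with the concave loss $l(R^2\,\cdot)$. Every non-decreasing concave function can be written as

$$l(t)=l(0)+\beta\,1\{t>0\}+\int_{(0,\infty]}\min(t,b)\,\pi(db),$$

with $\beta\ge0$ and $\pi$ a positive measure. The measure $\pi$ is non-zero unless $l$ is constant on $(0,\infty)$. Since $Z\neq0$ almost surely, both parts follow by integrating over $b$ and $R$. □

Section 2 proves an isoperimetric inequality for the measure $V$. Section 3 deduces (1.5) by estimating the squared error on the sublevel sets of $M$, and gives examples. Section 4 shows that the results are sharp.

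## 2. An Isoperimetric Inequality

For a set $A$ of locally finite perimeter in $B_1$, with reduced boundary $\partial^*A$, let

$$P(A)=\int_{\partial^*A\cap B_1}v^k\,d\mathcal H^{p-1}.$$

In the two lemmas of this section, $k>0$ and $0<r<1$ are fixed. Put $c=(r+r^{-1})/2>1$. We study the problem

$$\text{minimize }\ \mathcal F(A)=P(A)+2kc\int_Av^{k-1}dz\quad\text{subject to }\ V(A)=V(B_r). \tag{2.1}$$

We symmetrize a minimizer and then study its generating curve, a strategy used for log-convex densities by Chambers (2019). The step particular to (2.1) is identity (2.4).

We use four standard facts. For (G1) and (G2) see Maggi (2012, Chapter 12 and Lemma 17.21). For (G3) see Morgan and Pratelli (2013, Section 6). For (G4) see Tamanini (1984), and also Maggi (2012, Part III).

**(G1)** A sequence of subsets of $B_1$ with $P$ bounded has a subsequence converging in $L^1$, and $P$ is lower semicontinuous under this convergence.

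**(G2)** By a deformation supported in a fixed small ball about a point of $\partial^*A\cap B_1$, one can change $V(A)$ by any sufficiently small amount $\eta$ while changing $\mathcal F(A)$ by $O(|\eta|)$.

**(G3)** Spherical symmetrization replaces each $A\cap\partial B_\rho$ by the cap of equal area centered at $\rho e_1$. It preserves integrals of radial functions and does not increase perimeter with a smooth positive radial weight.

**(G4)** Suppose that no modification of $A$ compactly supported in a small ball of radius $\rho$ lowers its Euclidean perimeter by more than $C\rho^p$. Then, after $A$ is changed on a null set, $\partial A$ is a $C^{1,\alpha}$ hypersurface outside a closed set of Hausdorff dimension at most $p-8$. Blow-ups at boundary points are perimeter minimizing cones, and a point is regular if one of its blow-ups is a half-space.

**Lemma 2.1.** *Problem (2.1) has a spherically symmetrized minimizer $A$ whose boundary is a smooth compact hypersurface in $B_1$. Let $\nu$ be the outer unit normal and $H$ the sum of the principal curvatures. Then, for a constant $\lambda$,*

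$$H+kq=\lambda\ \text{ on }\partial A,\qquad\text{where }\ q=\frac{2(c-z\cdot\nu)}{v}>0. \tag{2.2}$$

*Proof.* A minimizer $A$ exists by (G1), since $v^k$ and $v^{k-1}$ are integrable on $B_1$.

The field $Y=v^kz/\|z\|$ has length $v^k$, vanishes on $\partial B_1$, and satisfies $\mathrm{div}\,Y\ge-2kv^{k-1}$. For almost every $\rho<1$, the divergence theorem gives

$$P(A)-P(A\cap B_\rho)\ge\int_{A\setminus B_\rho}\mathrm{div}\,Y\,dz .$$

Hence

$$\mathcal F(A)-\mathcal F(A\cap B_\rho)\ge\frac{2k(c-1)}{1-\rho^2}\,V(A\setminus B_\rho).$$

By (G2), the lost volume can be restored at cost at most $C\,V(A\setminus B_\rho)$, with $C$ independent of $\rho$ near $1$. Minimality therefore forces $V(A\setminus B_\rho)=0$ for some $\rho<1$.

By (G3) we may take $A$ to be symmetrized. The weights are smooth and positive near the closure of $A$, so minimality and (G2) give the hypothesis of (G4).

The singular set is invariant under rotations about the $e_1$ axis. Orbits off the axis have dimension $p-2$, so any singular point lies on the axis. A blow-up at such a point is a minimizing cone with the same invariance, and its reduced boundary consists of circular cones of zero mean curvature. For $p\ge3$, the only such cone is the hyperplane orthogonal to the axis. Thus there are no singular points.

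For a normal velocity $\varphi$, the first variations of $\mathcal F$ and $V$ are $\int_{\partial A}(H+kq)\varphi\,v^k$ and $\int_{\partial A}\varphi\,v^k$. This gives (2.2) in the weak sense, and elliptic regularity gives smoothness. □

**Lemma 2.2.** *Every component of the boundary in Lemma 2.1 is a round sphere. If a component is not centered at $0$, then $A$ lies on its inner side, and its radius $\rho$ and center $\beta e_1$ satisfy*

$$\lambda\rho=p-1+k,\qquad \beta>0,\qquad \beta^2=\rho^2-2c\rho+1,\qquad \rho<r. \tag{2.3}$$

*Proof.* Put $m=p-1$. A component is generated by a curve $z=(x,y)$ in the half-plane $y\ge0$. Parametrize the curve by arc length, with unit tangent $\tau$ obtained by turning $\nu$ counterclockwise through a right angle.

The indicator of $A$ is non-increasing in the polar angle. Therefore $z\cdot\tau\le0$, that is, $v'\ge0$ along the curve. A closed curve in $y>0$ would then have constant $\|z\|$, which is impossible. So the curve starts and ends on the axis.

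The principal curvatures are $\kappa$, defined by $\nu'=\kappa\tau$, and $\mu=\nu_y/y$, which has multiplicity $m-1$. Differentiation gives

$$\mu'=\frac{y'}y(\kappa-\mu),\qquad q'=\frac{v'}v(\kappa-q).$$

Set $D=\kappa-\mu$ and $G=H-mq$. Since $H=D+m\mu$, and $H'=-kq'$ by (2.2),

$$(y^mD)'=-ky^mq',\qquad G'=-(m+k)q',\qquad q'=\frac{v'}{mv}\{G+(m-1)D\}.$$

These three equations combine to give

$$\big(v^{k+1}y^mDG\big)'=-\frac1m\,v^kv'y^m\big\{kG^2+(m-1)(m+k)D^2\big\}. \tag{2.4}$$

The function differentiated on the left vanishes at both ends of the curve, and the right side is non-positive. Hence $G=D=0$ wherever $v'>0$. It follows that $q'=0$ everywhere. Then $y^mD$ is constant, and so $D=0$. The component is compact and umbilic, and is therefore a sphere.

Suppose its center $\beta e_1$ is not $0$. Then $v'>0$ somewhere, so $G=0$ and $\kappa=q>0$. Thus $\nu$ points away from the center and $q=1/\rho$. Equation (2.2) gives $\lambda\rho=m+k$, and $z\cdot\tau\le0$ gives $\beta>0$. Substituting $z=\beta e_1+\rho\nu$ in $q=1/\rho$ gives

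$$\beta^2=\rho^2-2c\rho+1=(r-\rho)(r^{-1}-\rho).$$

Since $\rho<1$, this implies $\rho<r$. □

The main result of this section follows.

**Theorem 2.1.** *Let $p\geq3$ and $k\ge0$. Let $A$ have finite perimeter and closure contained in $B_1$, and suppose $V(A)=V(B_r)$. Then*

$$rP(A)+k\int_A(r^2+\|z\|^2)v^{k-1}dz\ \ge\ pV(B_r)+k\int_{B_r}(r^2-\|z\|^2)v^{k-1}dz, \tag{2.5}$$

*with equality for $A=B_r$.*

*Proof.* Equality for $B_r$ is the divergence theorem for the field $v^kz$. The case $r=0$ is trivial, and $k=0$ is the Euclidean isoperimetric inequality. Otherwise the left side equals $r\mathcal F(A)-kV(A)$. It is therefore enough to show that the minimizer of Lemma 2.1, which we now call $A$, is $B_r$.

Suppose $\partial B_\rho$ is a component of $\partial A$, with $\nu=\varsigma z/\rho$ and $\varsigma=\pm1$. Translate this component by $\varepsilon e_1$. This changes $V$ by $O(\varepsilon^2)$, which we correct by changing the radius by $O(\varepsilon^2)$. As $\mathcal F-\lambda V$ is stationary, the correction affects it only by $O(\varepsilon^3)$. So $\mathcal F-\lambda V$ has a non-negative second derivative under the translation alone.

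On the translated sphere $H$ is unchanged and

$$q=\frac{2(c-\varsigma\rho-\varepsilon\nu_1)}{1-\rho^2-2\varsigma\rho\varepsilon\nu_1-\varepsilon^2}.$$

Differentiating the first variation at $\varepsilon=0$ and using (2.2), we obtain

$$0\le 2k\,(2\varsigma c\rho-1-\rho^2)\int_{\partial B_\rho}v^{k-2}\nu_1^2\,d\mathcal H^{p-1}.$$

Therefore $\varsigma=1$ and $\rho\ge r$.

Together with Lemma 2.2, this shows that $A$ lies on the inner side of every boundary component. So $A$ is a disjoint union of balls. If one of them is centered at $0$, it contains $B_r$, and the volume constraint gives $A=B_r$.

Otherwise, (2.3) determines the radius and center of each ball from $\lambda$. Then $A$ is a single ball of radius $\rho<r$. Since $v^k$ decreases with $\|z\|$, we get $V(A)\le V(B_\rho)<V(B_r)$, a contradiction. □

## 3. General Estimators, Spherical Distributions and Concave Losses

For measurable $A\subset B_1$, write

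$$\mathcal E(A)=\int_{B_r}\|z\|^2v^k\,dz,\qquad\text{where }V(B_r)=V(A).$$

This is a strictly increasing function of $V(A)$. Up to normalization, it is the squared error that $X$ incurs on its most favorable event of the same probability as $A$. We show that $\delta$ does at least as well on every sublevel set of $M$.

The first lemma uses the level set method of Talenti (1976). For $k=0$ it is a form of Saint-Venant's torsion inequality, proved by Pólya (1948).

**Lemma 3.1.** *Let $\sigma\le v$ be Lipschitz on $B_1$, and suppose that $\sigma\ge\varepsilon>0$ on $A=\{\sigma<v\}$. Then*

$$J(\sigma):=\int_A\Big(v^k\|z\|^2-\tfrac14\sigma^k\|\nabla\sigma\|^2\Big)dz\le\mathcal E(A).$$

*Proof.* Put $\Psi=\|z\|^2+\sigma$. For $0<u\le1$, let $A_u=\{\Psi<u\}$. Then $A_1=A$ and $A_u\subset\{\|z\|^2<u-\varepsilon\}$.

On $\{\|z\|^2<u\}$ define $w_u=(u-\|z\|^2)^k$ and $\dot w_u=\partial_uw_u$, and set $w_u=0$ elsewhere. Define $a(u)$ and $r=r(u)<\sqrt u$ by

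$$a(u)=\int_{A_u}w_u\,dz=\int_{B_{r(u)}}w_u\,dz .$$

Since $\sigma^k=w_\Psi$ on $A$ and $\nabla\sigma=\nabla\Psi-2z$,

$$J(\sigma)=\int_A(w_1-w_\Psi)\|z\|^2+\int_Aw_\Psi\,z\cdot\nabla\Psi-\frac14\int_Aw_\Psi\|\nabla\Psi\|^2. \tag{3.1}$$

By Fubini's theorem, the first term is $\int_0^1\int_{A_u}\|z\|^2\dot w_u\,dz\,du$. Integrating the divergence of the compactly supported Lipschitz field $z\int_{\Psi(z)}^1w_u(z)\,du$ shows that the second term is

$$\int_0^1\int_{A_u}(p\,w_u-2\|z\|^2\dot w_u)\,dz\,du.$$

For the third term, use

$$\tfrac14\|\nabla\Psi\|^2\ge r(\Psi)\|\nabla\Psi\|-r(\Psi)^2$$

on $\{\nabla\Psi\ne0\}$. By the coarea formula, the third term, with its sign, is at most $\int_0^1(r^2\beta_u-rP_u)\,du$, where

$$P_u=\int_{\Psi=u}w_u\,d\mathcal H^{p-1},\qquad \beta_u=\int_{\Psi=u}\frac{w_u}{\|\nabla\Psi\|}\,d\mathcal H^{p-1}.$$

We also have

$$a(u)=\int_{A_u}w_\Psi\,dz+\int_0^u\int_{A_y}\dot w_y\,dz\,dy.$$

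So $a$ is non-decreasing, and $a'\ge\beta_u+\int_{A_u}\dot w_u$ for almost every $u$. Substitution in (3.1) gives

$$J(\sigma)\le\int_0^1\Big\{pa+r^2a'-rP_u-\int_{A_u}(r^2+\|z\|^2)\dot w_u\Big\}du .$$

For almost every $u$, the set $A_u$ has finite perimeter, and its boundary lies in $\{\Psi=u\}$. Theorem 2.1, rescaled to the ball of radius $\sqrt u$, now yields

$$J(\sigma)\le\int_0^1\Big\{r^2a'-\int_{B_r}(r^2-\|z\|^2)\dot w_u\Big\}du . \tag{3.2}$$

Finally, let

$$e(u)=\int_{B_{r(u)}}\|z\|^2w_u\,dz=\max_{0\le y\le1}\Big\{y\,a(u)-\int(y-\|z\|^2)_+w_u\,dz\Big\}.$$

The maximum is attained at $y=r(u)^2$. The last integral is Lipschitz in $u$, uniformly in $y$, so $e(u)+Cu$ is non-decreasing for some $C$. Wherever $e$ and $a$ are differentiable, the maximum formula shows that $e'(u)$ is the integrand in (3.2). Hence

$$J(\sigma)\le\int_0^1e'(u)\,du\le e(1)-e(0+)=\mathcal E(A).\qquad\square$$

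**Lemma 3.2.** *Let $g$ satisfy Assumptions 1 and 2. For real $t$, put*

$$\psi(z)=M(z,v(z)),\qquad C_t=\{z\in B_1:\psi(z)<t\},$$

*and let $\Omega_t=\{(z,s):0<s<v(z),\ M(z,s)<t\}$. Then*

$$\int_{C_t}\|T\|^2v^k\,dz\le\mathcal E(C_t)+\frac12\int_{\Omega_t}s^k\,\mathcal Dg\,dz\,ds. \tag{3.3}$$

*Proof.* Fix $0<\varepsilon<1$. Let $\tilde\sigma(z)$ be the solution $s\in[\varepsilon,1]$ of $M(z,s)=t$, with $\tilde\sigma=\varepsilon$ if $M(z,\varepsilon)\le t$ and $\tilde\sigma=1$ if $M(z,1)\ge t$. This function equals $1$ near $N$, and it is locally Lipschitz by the implicit function theorem.

Let $\sigma=\min(\tilde\sigma,v)$. It satisfies the hypotheses of Lemma 3.1, with $A=C_t\cap\{v>\varepsilon\}$. The field

$$Y(z)=\int_{\sigma(z)}^{v(z)}s^kg(z,s)\,ds$$

is Lipschitz, with compact support in $B_1\setminus N$. Hence $\int\mathrm{div}\,Y\,dz=0$. Expand this divergence by Leibniz's rule, using $\nabla v=-2z$ and

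$$s^k\,\mathrm{div}_x\,g=\tfrac12s^k\,\mathcal Dg-\partial_s(s^k\|g\|^2).$$

With $g_\sigma=g(z,\sigma(z))$, the result is

$$\int_Av^k(\|T\|^2-\|z\|^2)=\int_A\sigma^k\Big(\|g_\sigma-\tfrac12\nabla\sigma\|^2-\tfrac14\|\nabla\sigma\|^2\Big)+\frac12\int_{\Omega_t\cap\{s>\varepsilon\}}s^k\,\mathcal Dg .$$

Where $\varepsilon<\sigma<v$, we have $M(z,\sigma(z))=t$, so (1.4) gives $\nabla\sigma=2g_\sigma$. Almost everywhere on $\{\sigma=\varepsilon\}$, we have $\nabla\sigma=0$. Consequently,

$$\int_A\|T\|^2v^k\le J(\sigma)+\varepsilon^k\int_{B_1}\|g(z,\varepsilon)\|^2dz+\frac12\int_{\Omega_t\cap\{s>\varepsilon\}}s^k\,\mathcal Dg .$$

By Lemma 3.1, $J(\sigma)\le\mathcal E(A)\le\mathcal E(C_t)$. Let $\varepsilon\to0$, using Assumption 2 and monotone convergence. □

We can now prove the main theorem of the paper.

**Theorem 3.1.** *Let $p\ge3$ and $n\ge2$, and let $\delta=X+g(X,S)$ satisfy Assumptions 1 and 2.*

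*a. For every distribution (1.1), every non-decreasing concave $l$ and every $\theta$,*

$$E_\theta\,l(\|\delta-\theta\|^2)\le E_\theta\,l(\|X-\theta\|^2). \tag{3.4}$$

*b. The inequality is strict for every $\theta$ if $\mathcal Dg<0$ a.e., $l$ is not constant on $(0,\infty)$, and the right side is finite.*

*Proof.* By Lemma 1.1, it suffices to prove (1.5), with strict inequality when $\mathcal Dg<0$ a.e.

Letting $t\to\infty$ in (3.3) gives $E\|T(Z)\|^2\le E\|Z\|^2$, strictly if $\mathcal Dg<0$ a.e. Since $\|Z\|<1$, this settles the case $b\ge1$.

Now let $b=r^2<1$. Choose $t$ such that

$$V(\psi<t)\le V(B_r)\le V(\psi\le t).$$

Then choose a set $C$ with $C_t\subset C\subset\{\psi\le t\}$ and $V(C)=V(B_r)$. By (1.4), $\nabla\psi=-2(\partial_sM)\,T$ off $N$. So $T=0$ almost everywhere on $\{\psi=t\}$, and Lemma 3.2 gives

$$\int_C\|T\|^2v^k=\int_{C_t}\|T\|^2v^k\le\mathcal E(C_t)\le\mathcal E(B_r). \tag{3.5}$$

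Therefore

$$\int_{B_1}\min(\|T\|^2,b)\,v^k\le\mathcal E(B_r)+b\,V(B_1\setminus C)=\int_{B_1}\min(\|z\|^2,b)\,v^k,$$

which is (1.5).

Suppose $\mathcal Dg<0$ a.e. If $C_t$ is non-empty, then $\Omega_t$ is open and non-empty, and the first inequality in (3.5) is strict. If $C_t$ is empty, the second is strict. □

**Corollary 3.1.** *Let $W=\|X\|^2/S$ and $\delta=(1-\phi(W)/W)X$. Inequality (3.4) holds for all distributions (1.1) and all concave $l$ in each of the following cases.*

*a. $\phi$ is non-negative, bounded and Lipschitz on bounded subintervals of $[0,\infty)$, and*

$$\phi\,\{(n+2)\phi-2(p-2)\}\le4w\,\phi'\,(1+\phi)\quad\text{a.e.} \tag{3.6}$$

*If (3.6) is strict a.e., then Theorem 3.1b applies.*

*b. $\phi$ is non-decreasing and $0\le\phi\le a^*$.*

*Proof.* For part a, let $w=\|x\|^2/s$ and take

$$M(x,s)=-\log s-\int_1^w\frac{\phi(y)}{y(1+\phi(y))}\,dy.$$

Assumption 1 holds, with $N=\{0\}$ if $\phi(0)>0$ and $N$ empty otherwise. A calculation shows that $w\,\mathcal Dg$ is the left side of (3.6) minus the right side. The boundary condition holds because $\|g\|^2\le Cs^2/\|x\|^2$ and $p\ge3$.

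For part b, apply part a to $\phi_j(w)=j\int_w^{w+1/j}\phi(y)\,dy$. These functions converge to $\phi$ outside a countable set, and $W$ has no atoms. Since $l$ is lower semicontinuous, Fatou's lemma completes the proof. □

**Corollary 3.2.** *Let $h\not\equiv\infty$ be any positive superharmonic function on $\mathbb R^p$. Then (3.4) holds, for all distributions (1.1) and all concave $l$, for*

$$\delta_h=X+\frac{2S}{n+2}\,\frac{\nabla h(X)}{h(X)}. \tag{3.7}$$

*Proof.* For smooth $h$, take $M=\frac4{n+2}\log h-\log s$. Then

$$\mathcal Dg=\frac{4s}{n+2}\,\frac{\Delta h}h\le0,$$

and both assumptions hold. In general, the mollifications of $h$ are smooth, positive and superharmonic, and they converge a.e. together with their gradients. Since $X$ has a density, Fatou's lemma applies. □

**Remark 3.1.** Kubokawa, Marchand and Strawderman (2015) treat a known distribution without a residual vector. They impose complete monotonicity or log-convexity conditions on the density and on $l'$, and their constants involve an inverse moment of the tilted density. With two residual degrees of freedom, none of these restrictions is needed.

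The constants can be compared for $X\sim N_p(\theta,I_p)$ and loss $\|d-\theta\|^q$, $0<q<2$. Their bound is $2(p+q-4)$, which gives nothing when $p=3$ and $q\le1$. Adjoining an independent $U\sim N_n(0,I_n)$ and letting $n\to\infty$ in (3.4) gives the James–Stein bound $2(p-2)$, by Fatou's lemma.

**Example 1:** (James–Stein and Positive-Part Estimators) The choices $\phi=a$ and $\phi(w)=\min(w,a)$ satisfy (3.4) for $0\le a\le a^*$. For $0<a<a^*$, Theorem 3.1b applies. Thus the same estimator improves on $X$ for every scale mixture of normals and for the uniform distribution on a ball. It does so under reflected normal loss, truncated quadratic loss, and each loss $\|d-\theta\|^q$, $0<q\le2$, for which $X$ has finite risk.

**Example 2:** (Harmonic Prior) The generalized Bayes estimator studied by Kubokawa (1991) and Maruyama (2003) has

$$\phi(w)=\frac{\int_0^wy^{p/2-1}(1+y)^{-(p+n)/2-1}dy}{\int_0^wy^{p/2-2}(1+y)^{-(p+n)/2-1}dy}.$$

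This function increases from $0$ to $a^*/2$, so both parts of Theorem 3.1 apply.

**Example 3:** (Multiple and Matrix Shrinkage) In (3.7), the choice $h(x)=\sum_ic_i\|x-\mu_i\|^{2-p}$, a finite sum with $c_i>0$, shrinks toward several targets in the manner of George (1986).

For a $p_1\times p_2$ matrix $X$ with $p_1\ge p_2+2$, the choice $h(x)=\det(x'x)^{-a/4}$ gives the estimator of Efron and Morris (1972) type,

$$X-\frac{aS}{n+2}X(X'X)^{-1}.$$

Here $N$ is the set of rank deficient matrices, and

$$\mathcal Dg=\frac{as}{n+2}\{a-2(p_1-p_2-1)\}\,\mathrm{tr}(x'x)^{-1}.$$

The trace is locally integrable, so (3.4) holds in Frobenius norm for $0<a\le2(p_1-p_2-1)$.

**Example 4:** (Plug-in Predictive Densities) Consider the translates by $d$ and $\theta$ of a unimodal spherical density. Their $L_1$ distance is $4F(\|d-\theta\|/2)-2$, where $F$ is the distribution function of one coordinate (Kubokawa, Marchand and Strawderman, 2017). This is concave in $\|d-\theta\|^2$. So each estimator above gives a plug-in density at least as good as the one centered at $X$, for every distribution (1.1).

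## 4. Sharpness of the Conditions

We first show that Theorem 3.1 characterizes concavity.

**Theorem 4.1.** *Let $l$ be non-decreasing. Suppose that (3.4) holds for every distribution (1.1) and every estimator (3.7) with $h$ smooth, positive and superharmonic. Then $l$ is concave.*

*Proof.* By rescaling, the hypothesis holds for each $l(y\,\cdot)$, $y>0$. It therefore holds for $\int l(y\,\cdot)\chi(y)\,dy$, where $\chi$ is a smooth probability density with compact support in $(0,\infty)$. If all these averages are concave, then so is the monotone function $l$. We may thus assume that $l$ is smooth on $(0,\infty)$, with $t^il^{(i)}(t)$ bounded on $(0,2]$ for each $i$. By rescaling again, it suffices to prove $l''(1)\le0$.

Let $Q$ be a homogeneous harmonic polynomial of degree $j\ge2$. Normalize it so that $Q^2$ has mean $t^j$ on the sphere $\|z\|^2=t$. On that sphere $Q$ has mean $0$, and $\|\nabla Q\|^2$ has mean $j(2j+p-2)t^{j-1}$.

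As $p\ge3$, there is a smooth positive superharmonic $h_0$ that equals $1$ on $B_1$ and has $\Delta h_0<0$ for $2\le\|x\|\le3$. Let $\zeta$ be a smooth cutoff equal to $1$ on $B_2$ and supported in $B_3$. For small $\varepsilon$, the function $h=h_0+\varepsilon\zeta Q$ is positive and superharmonic.

Take $\theta=0$ and $R=1$. With $t=\|z\|^2$, we have, uniformly on $B_1$,

$$\|T\|^2=t+\frac{4j(1-t)}{n+2}(\varepsilon Q-\varepsilon^2Q^2)+\frac{4\varepsilon^2(1-t)^2}{(n+2)^2}\|\nabla Q\|^2+O(\varepsilon^3t).$$

The density of $\|Z\|^2$ is proportional to $t^{p/2-1}(1-t)^k$. Put $K_j(t)=t^{j+p/2-1}(1-t)^{k+2}$. By Taylor's formula, the risk difference is a positive constant times

$$\varepsilon^2\int_0^1\big(j\,l'K_j'+j^2\,l''K_j\big)dt+O(\varepsilon^3)=\varepsilon^2j(j-1)\int_0^1l''K_j\,dt+O(\varepsilon^3).$$

Hence $\int_0^1l''K_j\,dt\le0$ for all $j\ge2$. As $j\to\infty$, the probability density proportional to $t^{-2}K_j(t)$ concentrates at $1$. Since $t^2l''(t)$ is bounded and continuous, $l''(1)\le0$. □

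Next we show that knowing the distribution and the loss does not enlarge the James–Stein range.

**Theorem 4.2.** *Fix a continuous, non-constant concave $l$ and a distribution (1.1) with $E[R^2l(R^2)]<\infty$. The estimator $(1-aS/\|X\|^2)X$ satisfies (3.4) for all $\theta$ if and only if $0\le a\le a^*$.*

*Proof.* Sufficiency is Corollary 3.1. For necessity, first take $R=1$ and $\theta=e_1/\varepsilon$. The error of the estimator is $T_\varepsilon(Z)$, where $T_\varepsilon=z+v\,\eta_\varepsilon$ and

$$\eta_\varepsilon(z)=-a\varepsilon\frac{e_1+\varepsilon z}{\|e_1+\varepsilon z\|^2}=-a\varepsilon e_1-a\varepsilon^2(z-2z_1e_1)+O(\varepsilon^3).$$

For $|\varepsilon|\le\varepsilon_0$, with $\varepsilon_0$ small, $T_\varepsilon$ is a diffeomorphism of the closed unit ball, and

$$v(T_\varepsilon)=v\,(1-2z\cdot\eta_\varepsilon-v\|\eta_\varepsilon\|^2).$$

So the ratio of the density of $T_\varepsilon(Z)$ to that of $Z$ is smooth in $(\varepsilon,z)$ up to the boundary. It has a uniform expansion $1+\varepsilon\Lambda_1+\varepsilon^2\Lambda_2+O(\varepsilon^3)$. With $\ell(z)=l(\|z\|^2)$, the risk difference is

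$$\varepsilon E[\ell\Lambda_1]+\varepsilon^2E[\ell\Lambda_2]+O(\varepsilon^3l(1)),$$

where the implied constant does not depend on $l$.

For polynomial $l$, direct expansion of $\ell(T_\varepsilon)$ gives $E[\ell\Lambda_1]=0$ and

$$E[\ell\Lambda_2]=-\frac{a(p-2)}pE[v\,Z\cdot\nabla\ell]+\frac{a^2}{2p}E[v^2\Delta\ell].$$

Integration by parts gives $E[v^2\Delta\ell]=(n+2)E[v\,Z\cdot\nabla\ell]$. Hence

$$E[\ell\Lambda_2]=\frac{n+2}p\,a(a-a^*)\,E\big[v\,\|Z\|^2\,l'(\|Z\|^2)\big]. \tag{4.1}$$

A further integration by parts shows that the right side is continuous in $l$ for the uniform norm on $[0,1]$. So both (4.1) and $E[\ell\Lambda_1]=0$ extend to continuous concave $l$.

Now let $a\notin[0,a^*]$, and let $\Delta_R(\theta)$ be the risk difference given $R$. Apply the expansion to $l(R^2\,\cdot)$ with $\varepsilon=R/\|\theta\|$. By (4.1), $\|\theta\|^2\Delta_R(\theta)$ has a positive limit as $\|\theta\|\to\infty$. Moreover,

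$$\|\theta\|^2\Delta_R(\theta)\ge-CR^2l(R^2).$$

This follows from the expansion when $R\le\varepsilon_0\|\theta\|$, and from $\Delta_R\ge-l(R^2)$ otherwise. By Fatou's lemma, the risk difference is positive for large $\|\theta\|$. □

In the next two remarks, $\theta=0$ and $R=1$. We use the following observation. If $T(Z)$ has a continuous density near $0$ whose value at $0$ is smaller than that of $Z$, then (1.5) fails for small $b$.

**Remark 4.1.** Theorem 3.1 is false for $n=1$. Use the construction in the proof of Theorem 4.1 with $Q=z_1$. For small $\varepsilon\neq0$, the map $T$ is a diffeomorphism of the ball with a single zero $z^*\ne0$. Put $\xi=\|z^*\|^2/v(z^*)$. Then $v(z^*)=(1+\xi)^{-1}$ and $\det DT(z^*)=1-k\xi$. The ratio of the two densities at $0$ is therefore $(1+\xi)^{-k}/(1-k\xi)$. For $k=-1/2$ this equals

$$\frac{\sqrt{1+\xi}}{1+\xi/2}<1 .$$

**Remark 4.2.** The form (1.4) cannot be dropped. Let $0<a<\min(1,a^*)$, let $\zeta$ be a smooth, compactly supported radial function equal to $1$ near $0$, and take

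$$g(x,s)=s\Big\{-\frac{ax}{1+\|x\|^2}+\gamma\,\zeta(x/\eta)\,(-x_2,x_1,0,\dots,0)\Big\}.$$

The second term is divergence free and orthogonal to the first. For any $\gamma$, Assumption 2 therefore holds when $\eta$ is small. Since $T\cdot z\ge(1-a)\|z\|^2$, the only zero of $T$ is $0$. For large $\gamma$,

$$\det DT(0)=(1-a)^{p-2}\{(1-a)^2+\gamma^2\}>1,$$

so (1.5) fails for small $b$.

## 5. Concluding Remarks

For $p\ge3$ and $n\ge2$, the differential inequality that proves improvement under squared error in the normal model proves much more for regular estimators of pseudo-Bayes form. It implies that the squared error of the estimator is smaller than that of $X$ in the increasing concave order, under every spherically symmetric distribution. Such an estimator is therefore minimax in each of these problems in which $X$ is minimax. Among non-decreasing functions of squared error, the concave ones are exactly those for which this distribution-free conclusion holds.

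Our estimators use the residual vector to adapt to the distribution. We have not determined the best constants for a known non-normal distribution when no residual vector is observed. We have also not determined which particular estimators remain valid when $n=1$.
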